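# KIRCHHOFF EQUATION WITH RATE-DEPENDENT TENSION IN NON CYLINDRICAL DOMAINS: GLOBAL SOLUTIONS FOR LARGE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kirchhoff equation is studied in a smooth bounded moving domain of any dimension, when the tension contains a nondecreasing, nonconstant function of the strain rate. This term may be uniformly as small as one wishes, and may be a dry friction. Global strong solutions are obtained for all compatible data in $H^2\times H^1$, without linear damping or bending stiffness. The tension law must have a positive lower bound and moderate growth. The domain must move at no more than half the least wave speed (any fixed fraction below one in dimension one). The solution is unique if the rate term is locally Lipschitz. For a string with ends at rest and a smooth autonomous law whose rate term has positive slope at zero, the product of time and energy converges to an explicit limit. This limit depends on the data only through the set of excited modes.

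**A.M.S. (MOS) Subject Classification Codes.** 35L72, 35R37, 35B40, 74K05.

**Key Words and Phrases.** Kirchhoff equation, moving boundary, large data, Balakrishnan–Taylor damping, dry friction, decay rate.

## 1. Introduction

Clark, Ferrel and Clark [6] studied a clamped panel with moving ends, governed by

$$u_{tt}-(\zeta_0+\zeta_1s+\sigma s')u_{xx}+u_{xxxx}+\mathcal Du_t=0,\qquad s(t)=\int_{\Omega_t}u_x^2\,dx, \tag{1.1}$$

where $\mathcal Du_t$ is a positive multiple of $u_t$ or of $u_{xxxxt}$. The bracket is the tension, $s$ measures the strain, and $\sigma s'$ is known as Balakrishnan–Taylor damping [2]. In the energy estimates of [6] this last term is discarded because it has the right sign. Existence rests on the bending term, and decay rests on the linear damping.

Without bending and damping one is left, in $d$ space dimensions, with the Kirchhoff equation

$$u_{tt}=m(t,s)\,\Delta u,\qquad s(t)=\int_{\Omega_t}|\nabla u|^2dx. \tag{1.2}$$

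For $d=1$ and $m=f(t)+g(t)s$ this is the model of Medeiros, Ferrel and Menezes [15] for a string with moving ends. As recalled in [6], the results for this model concern increasing domains. They give local solutions, and global decaying solutions when a frictional damping is added and the size of the data is restricted; see also [7].

Large data are difficult even in a fixed domain. Local Sobolev solutions exist [1]. Global ones are known for analytic and other special classes of data, for Pokhozhaev's special nonlinearity [16], and under strong linear damping [8]; see the survey in [3]. The general Sobolev problem continues to be treated as open, notwithstanding the preprint [14]. Ghisi and Gobbino [9] recently constructed blow-up for a forced abstract Kirchhoff equation with a smooth positive nonlinearity. The published results known to us on wave equations with Balakrishnan–Taylor damping use an additional dissipative mechanism [13, 17].

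Our aim is to show that an arbitrarily weak monotone dependence of the tension on the strain rate gives global solutions for large data, even when the domain moves. We consider

$$u_{tt}=c(t)\,\Delta u,\qquad c(t)=m(t,s(t))+\varphi(s'(t)). \tag{1.3}$$

We assume that $m\in C^1([0,\infty)^2)$ and that

$$\varphi:\mathbb R\to\mathbb R\ \text{ is nondecreasing},\quad \varphi(0)=0,\quad\varphi\not\equiv0,\quad c_0:=\inf m+\inf\varphi>0. \tag{1.4}$$

We also assume that for every $T$ there is $C_T$ such that

$$|m_t|+(1+s)|m_s|\le C_Tm,\qquad \varphi(s)\le C_T\min\{1+s,\,m(t,s)\}\qquad(0\le t\le T,\ s\ge0). \tag{1.5}$$

The domains are $\Omega_t=\Psi(t,\Omega)$. Here $\Omega\subset\mathbb R^d$ is smooth and bounded, $\Psi$ is smooth on $[0,\infty)\times\overline\Omega$, and each $\Psi(t,\cdot)$ is a diffeomorphism onto its image. We require

$$|\Psi_t|\le\mu\sqrt{c_0},\qquad\text{where } 0<\mu<1 \text{ if } d=1,\quad \mu=\tfrac12\text{ if } d\ge2. \tag{1.6}$$

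The domains may expand, contract or oscillate.

For example, let $m=f(t)+g(t)s$ with $f,g\in C^1$, $g>0$ and $\inf f>\varepsilon>0$. Then (1.4) and (1.5) hold for each of the following laws.

- $\varphi(p)=\max\{\sigma p,-\varepsilon\}$ with $\sigma>0$. This is the damping of (1.1), cut off on the side where the string would slacken.
- $\varphi(p)=\varepsilon\operatorname{sign}p$. This is a dry friction.
- $\varphi(p)=\varepsilon\min\{1,(p-R)_+\}$ with $R>0$. The tension is then exactly Kirchhoff's unless the strain rate exceeds $R$, and it never differs from Kirchhoff's by more than $\varepsilon$. The numbers $\varepsilon$ and $R$ do not depend on the data.

The proof uses two classical ideas. One is to control solutions through the total variation of $s$, as in [10]. The other is to use $c^{-1/2}\|\nabla u_t\|^2+c^{1/2}\|\Delta u\|^2$, the leading part of Pokhozhaev's invariant [16]. Here, however, the variation of $s$ does not control that of $c$, and the moving boundary produces traces of second derivatives. We construct a corrected functional whose top-order boundary flux is dissipative and whose partial derivative with respect to $c$ is exactly $-s''/(4c^{3/2})$. The uncontrolled part of $c'$ then has a good sign.

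Section 2 proves global existence (Theorem 2.1). Section 3 finds the exact asymptotics of the energy of a string whose ends are at rest (Theorem 3.1). The case $\varphi\equiv0$ is not covered, and we do not claim that the constant $\frac12$ in (1.6) is optimal.

## 2. Kirchhoff equation with moving boundary

### 2.1 Existence and uniqueness of solutions

Let $\Gamma_t=\partial\Omega_t$, let $\nu$ be its outer normal, and let $v$ be its normal velocity, so that $|v|\le\mu\sqrt{c_0}$. We impose

$$u=0\ \text{ on }\Gamma_t,\qquad u(0)=u_0,\quad u_t(0)=u_1. \tag{2.1}$$

The boundary condition gives $u_t=-vu_\nu$ on $\Gamma_t$. We therefore call the data *admissible* if $u_0\in H^2\cap H^1_0(\Omega_0)$, $u_1\in H^1(\Omega_0)$ and $u_1=-v\,\partial_\nu u_0$ on $\Gamma_0$. A solution is *strong* if $U=u(t,\Psi(t,\cdot))$ satisfies, on bounded time intervals,

$$U\in L^\infty(H^2\cap H_0^1(\Omega)),\qquad U_t\in L^\infty(H^1_0(\Omega)),\qquad U_{tt}\in L^\infty(L^2(\Omega)). \tag{2.2}$$

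If $\varphi$ has jumps, the second equation in (1.3) means that $\varphi(s'-)\le c-m(t,s)\le\varphi(s'+)$ almost everywhere.

**Theorem 2.1.** *Assume (1.4)–(1.6). For all admissible data, problem (1.3), (2.1) has a strong solution on $[0,\infty)$. If $\varphi$ is locally Lipschitz, the strong solution is unique and $c$ is locally Lipschitz.*

We write $\|\cdot\|$ for the norm of $L^2(\Omega_t)$ and put

$$K=\|\nabla u_t\|^2,\qquad V=\|\Delta u\|^2,\qquad J=\frac{K}{\sqrt c}+\sqrt c\,V .$$

On a bounded time interval, elliptic regularity, the trace inequality and the boundary identity for the Hessian [11, Section 3.1.1] give

$$\|u\|_{H^2}^2\le CV,\qquad\int_{\Gamma_t}u_\nu^2\le C\sqrt{sV},\qquad\|\nabla^2u\|^2\le V+C\int_{\Gamma_t}u_\nu^2. \tag{2.3}$$

For $u,w$ in the class (2.2), the transport formula and Green's formula give

$$\frac d{dt}\int_{\Omega_t}\nabla u\cdot\nabla w=\int_{\Omega_t}(\nabla u_t\cdot\nabla w-\Delta u\,w_t), \tag{2.4}$$

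because the boundary term $u_\nu(w_t+vw_\nu)$ vanishes. In particular,

$$s'=-2\int_{\Omega_t}\Delta u\,u_t-\int_{\Gamma_t}vu_\nu^2,\qquad |s'|\le C(\|u_t\|+\sqrt s)\sqrt V. \tag{2.5}$$

In the class (2.2), the pair $(U,U_t)$ is continuous in $H^1\times L^2$ and weakly continuous in $H^2\times H^1$. Hence the state is admissible at every time, and the right side of (2.4) is continuous. Thus $s\in C^1$, and $s'(0)$ is determined by the data.

### 2.2 The linear problem

In this subsection $c$ is given. The constants $C$ and $\delta>0$ depend only on $T,\Psi,c_0,\mu$.

**Lemma 2.1.** *Let $c\ge c_0$ be Lipschitz on $[0,\tau]$, where $\tau\le T$, and let the data be admissible. Then $u_{tt}=c\Delta u$ has a unique strong solution satisfying (2.1). Moreover $s\in W^{2,\infty}(0,\tau)$, and there is $\bar J\in L^\infty(0,\tau)$ such that, almost everywhere,*

$$J\le\bar J,\qquad|s''|\le C\sqrt c\,\bar J, \tag{2.6}$$

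$$\delta\bar J(t)\le CJ(0)+C\sqrt{c(t)}\,s(t)+\int_0^t\Big(C\sqrt c\,\bar J-\frac{c's''}{4c^{3/2}}\Big)dt'. \tag{2.7}$$

**Proof.** Let $\rho(t,x)$ be the signed distance to $\Gamma_t$, negative inside. It is smooth in a collar of the boundary, where $N=\nabla\rho$ satisfies $|N|=1$ and $(N\cdot\nabla)N=0$. On $\Gamma_t$ we have $N=\nu$ and $\rho_t=-v$. Choose a smooth cutoff $0\le\chi\le1$ supported in the collar and equal to one near $\Gamma_t$. We use Rellich's multiplier

$$R[w]=-2\int_{\Omega_t}\chi\,w_t\,N\cdot\nabla w,$$

which does not involve $c$. If $w$ is $H^2$ in $(t,x)$ and $w_{tt}=c\Delta w+F$, integration by parts gives

$$R[w]'=-\int_{\Gamma_t}\big(w_t^2+2vw_tw_\nu+cw_\nu^2-c|\nabla_\Gamma w|^2\big)+O\big(\|w_t\|^2+c\|\nabla w\|^2+\|F\|\|\nabla w\|\big). \tag{2.8}$$

Here $\nabla_\Gamma$ is the tangential gradient, and only the values of $w$ in the collar matter.

- **Estimate I.** Suppose also that $w=0$ on $\Gamma_t$. The boundary term in (2.8) is then $-\int_{\Gamma_t}(c-v^2)w_\nu^2$, while

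$$\frac d{dt}\|w_t\|^2+c\frac d{dt}\|\nabla w\|^2=2\int_{\Omega_t}Fw_t-\int_{\Gamma_t}v(c-v^2)w_\nu^2 .$$

Put $b=\mu\sqrt{c_0}$. Since $b+v\ge0$,

$$\frac d{dt}\big(\|w_t\|^2+bR[w]\big)+c\frac d{dt}\|\nabla w\|^2\le C\big(\|w_t\|^2+c\|\nabla w\|^2\big)+C\|F\|\big(\|w_t\|+\|\nabla w\|\big). \tag{2.9}$$

Also $|bR[w]|\le\mu(\|w_t\|^2+c_0\|\nabla w\|^2)$. By Gronwall's inequality, $e=(\|w_t\|^2+c\|\nabla w\|^2)^{1/2}$ satisfies

$$e(t)\le C\exp\Big(C\int_0^t|c'|\Big)\Big(e(0)+\int_0^t\|F\|\Big). \tag{2.10}$$

This proves uniqueness for the linear problem.

- **Second derivative of the strain.** In this step and the next, $c$ and $u$ are smooth. Write $u=\rho y$ in the collar. On $\Gamma_t$ we have $y=u_\nu$ and

$$\begin{gathered}u_{tt}=-2vy_t+\rho_{tt}y,\qquad\nabla u_t=y_t\nu-v\nabla y+y\nabla\rho_t,\\ \nabla^2u=\nu\otimes\nabla y+\nabla y\otimes\nu+y\nabla^2\rho.\end{gathered} \tag{2.11}$$

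Differentiating (2.4) with $w=u$ and integrating by parts, we find

$$s''=2(K-cV)+\int_{\Gamma_t}u_\nu\big(u_{tt}+2v\,\nu\cdot\nabla u_t+v^2\Delta u\big).$$

On inserting (2.11), all derivatives of $y$ cancel. Therefore

$$s''=2(K-cV)+B,\qquad B=\int_{\Gamma_t}\kappa y^2,\qquad\kappa=\rho_{tt}+2v\,\nu\cdot\nabla\rho_t+v^2\Delta\rho. \tag{2.12}$$

The function $\kappa$ depends only on the domains. By (2.3), $|B|\le C\sqrt{sV}$, and so $|s''|\le C\sqrt c\,J$.

- **Estimate II.** With positive constants $a,k$ to be chosen, define

$$I=J+\frac B{2\sqrt c}+aR_N+kR_\Gamma,\qquad R_N=R[N\cdot\nabla u],\qquad R_\Gamma=\sum_{i=1}^dR[\partial_iu]-R_N .$$

By (2.12), the terms of $I'$ that contain $c'$ add up to

$$-\frac{c'(K-cV)}{2c^{3/2}}-\frac{c'B}{4c^{3/2}}=-\frac{c's''}{4c^{3/2}}.$$

Put $\theta=v/\sqrt c$, so that $|\theta|\le\mu$. The rest of $J'$ is the boundary integral

$$\frac{K'+cV'}{\sqrt c}=\int_{\Gamma_t}\Big(2\sqrt c\,\Delta u\;\nu\cdot\nabla u_t+\theta\big(|\nabla u_t|^2+c|\Delta u|^2\big)\Big).$$

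We apply (2.8) to $\partial_iu$, for which $F=0$, and to $N\cdot\nabla u$, for which $\|F\|\le C(\sqrt K+c\sqrt V)$. All interior terms are $O(K+cV)=O(\sqrt c\,J)$.

It remains to treat the boundary terms. Put $P=y_t$ and $Z=\sqrt c\,\nabla_\Gamma y$. The equation and (2.11) give $\sqrt c\,y_\nu=-\theta P+O(\sqrt c\,|y|)$ on $\Gamma_t$. Hence, up to errors $O(\sqrt c\,|y|)$,

$$\nabla u_t=(1+\theta^2)P\nu-\theta Z,\qquad\sqrt c\,\nabla^2u=-2\theta P\,\nu\otimes\nu+\nu\otimes Z+Z\otimes\nu .$$

Substitution gives the following principal parts of the boundary integrands:

$$\begin{aligned}J&:\quad-\theta(3+\theta^2)(1-\theta^2)P^2+\theta^3|Z|^2,\\ R_N&:\quad-(1+3\theta^2)(1-\theta^2)P^2+|Z|^2,\\ R_\Gamma&:\quad-(1-\theta^2)|Z|^2.\end{aligned}$$

Their contribution to $I'$ is the integral of

$$-(1-\theta^2)\big[a(1+3\theta^2)+\theta(3+\theta^2)\big]P^2-\big[k(1-\theta^2)-a-\theta^3\big]|Z|^2. \tag{2.13}$$

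The function $h(\theta)=\theta(3+\theta^2)/(1+3\theta^2)$ is odd and strictly increasing, with $h(\frac12)=\frac{13}{14}$ and $h(1)=1$.

If $d=1$, then $Z=0$, and we take $k=a\in(h(\mu),1)$. If $d\ge2$, we take $a=0.93$ and $k=1.41$. Then $a>\frac{13}{14}$ and

$$k(1-\theta^2)-a-\theta^3\ge1.0575-0.93-0.125>0.$$

In both cases (2.13) is uniformly negative definite, and

$$\gamma:=\max\{a,k/\sqrt2\}<1.$$

The omitted boundary terms are at most $C\sqrt c\,|y|(|P|+|Z|)+Ccy^2$. The transport formula on $\Gamma_t$ gives $|B'|\le C\int_{\Gamma_t}|y|(|P|+|y|)$. By Young's inequality, (2.13) absorbs these terms up to $Cc\int_{\Gamma_t}y^2\le C\sqrt c\,J$. Thus

$$I'\le-\frac{c's''}{4c^{3/2}}+C\sqrt c\,J. \tag{2.14}$$

We next compare $I$ with $J$. Write $(\nabla^2u)N=\xi N+\eta$ with $\eta\perp N$. Then

$$aR_N+kR_\Gamma=-2\int_{\Omega_t}\chi\,\nabla u_t\cdot(a\xi N+k\eta)+O(\sqrt{sV}).$$

The Hessian is symmetric, so $|\nabla^2u|^2\ge\xi^2+2|\eta|^2$, and therefore $|a\xi N+k\eta|\le\gamma|\nabla^2u|$. By (2.3), $|I-J|\le\gamma J+C\sqrt c\sqrt{sV}$. Consequently

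$$\delta J-C\sqrt c\,s\le I\le CJ. \tag{2.15}$$

Integrating (2.14) and using (2.15), we obtain (2.7) with $\bar J=J$ for smooth solutions.

- **Limit of the smooth solutions.** We use the classical theory of the Dirichlet problem for second order hyperbolic equations with smooth coefficients and elliptic spatial part in a cylinder [12]. For data in $(H^2\cap H^1_0)\times H^1_0$ and a right side in $C^1_t(L^2)$, there is a unique solution in $C_t(H^2)\cap C^1_t(H^1_0)\cap C_t^2(L^2)$. It depends continuously on the data and the right side in these norms. It is smooth when they are smooth and compatible to all orders. By (1.6), this theory applies to $U$ when $c$ is smooth.

For smooth $c$, each such solution of the homogeneous equation is a limit of smooth ones. To see this, extend the coefficients and the solution to slightly negative times. Multiply the solution by a function of $t$ that vanishes near the left endpoint and equals one near $[0,\tau]$. The product solves an equation with zero data and a right side supported in $t<0$. Now approximate this right side by smooth functions that vanish near the left endpoint and for $t\ge0$.

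For Lipschitz $c$, choose smooth $c_j\ge c_0$ converging to $c$ in $W^{1,1}(0,\tau)$. Choose corresponding smooth solutions $u_j$ whose data converge to $(u_0,u_1)$ in $H^2\times H^1$. By (2.10), the functions $s_j$ are uniformly bounded. By (2.6), (2.7) and Gronwall's inequality, so are $J_j$ and $s_j''$.

A subsequence of $u_j$ converges weakly star in the class (2.2), and strongly in $C_t(H^1)\cap C^1_t(L^2)$, to a strong solution $u$. We may assume that $s_j\to s$ in $C^1$, and that $s_j''\to s''$ and $J_j\to\bar J$ weakly star in $L^\infty$. Lower semicontinuity gives $J\le\bar J$. The remaining inequalities pass to the limit because $c_j'\to c'$ strongly in $L^1$. $\square$

### 2.3 Proof of Theorem 2.1

Until the last step, $\varphi$ is locally Lipschitz.

- **Local solutions.** Let $c_*=m(0,s(0))+\varphi(s'(0))$, which is determined by the data. For $L\ge1$ and $\tau\le1/L$, let $\mathcal K$ be the set of Lipschitz functions on $[0,\tau]$ such that

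$$c(0)=c_*,\qquad c\ge c_0,\qquad|c'|\le L.$$

This set is complete for the uniform metric. For $c\in\mathcal K$, let $u$ be given by Lemma 2.1 and put $\Phi c=m(t,s)+\varphi(s')$.

We have $c\le c_*+1$ and $\int_0^\tau|c'|\le1$. Hence (2.5)–(2.7) and (2.10) bound $K,V,s,s',s''$ independently of $L$. Thus $|(\Phi c)'|\le C$, and $\Phi$ maps $\mathcal K$ into itself if $L\ge C$.

Let $c,\hat c\in\mathcal K$ have solutions $u,\hat u$, and put $w=u-\hat u$. Then $w_{tt}=c\Delta w+(c-\hat c)\Delta\hat u$ and $s-\hat s=\int\nabla(u+\hat u)\cdot\nabla w$. By (2.4) and (2.10),

$$|s-\hat s|+|s'-\hat s'|\le C(\|w_t\|+\|\nabla w\|)\le C\int_0^t|c-\hat c|. \tag{2.16}$$

So $\Phi$ is a contraction for small $\tau$. This gives a strong solution with Lipschitz $c$. The argument applies from any initial time in a bounded interval, and $\tau$ is bounded below on bounded sets of admissible data.

- **Uniqueness.** Estimate (2.16) requires only one of the two coefficients to be Lipschitz. It therefore compares the solution just constructed with any other strong solution, and gives $|c-\hat c|(t)\le C\int_0^t|c-\hat c|$. The two solutions coincide.

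Let $[0,T^*)$ be the maximal interval on which there is a strong solution with locally Lipschitz $c$. Suppose that $T^*<\infty$. The constants below are uniform on $[0,T^*)$.

- **Estimate III.** Put $M(t,s)=\int_0^sm(t,r)\,dr$ and

$$E=\|u_t\|^2+M(t,s),\qquad \widetilde E=E+bR[u].$$

Since $m\ge c_0$, we have $(1-\mu)E\le\widetilde E\le2E$. By (1.5), $m(t,r)$ and $m(t,s)$ are comparable when $r/s$ lies in a fixed compact subset of $(0,\infty)$. Hence $sm+|M_t|\le CM$. From (2.9),

$$\widetilde E'+s'\varphi(s')\le CE+C_1s\,\varphi(s')_+ .$$

Distinguishing the cases $s'\ge2C_1s$ and $s'<2C_1s$, and using (1.5), we get

$$C_1s\,\varphi(s')_+\le\tfrac12s'\varphi(s')+C_1s\,\varphi(2C_1s)\le\tfrac12s'\varphi(s')+CE.$$

Therefore

$$\|u_t\|^2+s(t)+\int_0^ts'\varphi(s')\le C. \tag{2.17}$$

Choose $p_0$ with $\varphi(p_0)\ne0$. If $p_0>0$, then $p_+\le p_0+p\varphi(p)/\varphi(p_0)$ for all $p$, so the integral of $(s')_+$ is bounded. If $p_0<0$, the same holds for $(s')_-$. The difference of these two integrals is $s(t)-s(0)$, which is bounded. In either case,

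$$\int_0^{T^*}|s'|\,dt\le C. \tag{2.18}$$

- **Estimate IV.** Apply Lemma 2.1 on $[0,\tau]$, for any $\tau<T^*$, with the coefficient $c$ of our solution. Since $\varphi$ is nondecreasing, $(\varphi\circ s')'\,s''\ge0$ almost everywhere. By (2.6) and (2.17),

$$-c's''\le|m_t+m_ss'|\,|s''|\le C(1+|s'|)\sqrt c\,\bar J .$$

By (1.5) and (2.5), $c\le C(1+|s'|)\le C(1+\bar J^{1/2})$. Thus (2.7) becomes

$$\delta\bar J(t)\le C+C\bar J(t)^{1/4}+C\int_0^t(1+|s'|)\bar J .$$

Young's inequality, Gronwall's inequality and (2.18) bound $\bar J$ independently of $\tau$. Hence $c,K,V,s''$ are bounded on $[0,T^*)$. The local result extends the solution beyond $T^*$, a contradiction. So $T^*=\infty$.

- **General monotone laws.** Estimates III and IV do not involve the Lipschitz constant of $\varphi$. For general $\varphi=\varphi_+-\varphi_-$, put

$$\varphi_\epsilon(p)=\frac1\epsilon\int_{p-\epsilon}^p\varphi_+-\frac1\epsilon\int_p^{p+\epsilon}\varphi_- .$$

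These functions are nondecreasing and locally Lipschitz, and

$$|\varphi_\epsilon|\le|\varphi|,\qquad\varphi(p-\epsilon)\le\varphi_\epsilon(p)\le\varphi(p+\epsilon).$$

For $\epsilon\le|p_0|$ they obey the same lower bound and growth bounds as $\varphi$, and $|\varphi_\epsilon(2p_0)|\ge|\varphi(p_0)|$. The corresponding solutions therefore satisfy Estimates III and IV uniformly in $\epsilon$ on each bounded interval.

Along a subsequence, locally in time, $u_\epsilon\to u$ weakly star in the class (2.2) and strongly in $C_t(H^1)\cap C_t^1(L^2)$. Also $s_\epsilon\to s$ in $C^1$, and $c_\epsilon\to c$ weakly star in $L^\infty$. Hence $c_\epsilon\Delta u_\epsilon\to c\Delta u$ in distributions. For every $r>0$ the limit satisfies $\varphi(s'-r)\le c-m(t,s)\le\varphi(s'+r)$ almost everywhere. Letting $r\to0$ completes the proof. $\square$

## 3. Kirchhoff string with ends at rest

### 3.1 Asymptotic behavior

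Let $\Omega_t=(0,\ell)$ and $m=m(s)$. After a shift of time, this includes the Medeiros model when the ends stop at a finite time. The energy satisfies

$$E=\|u_t\|^2+\int_0^sm(r)\,dr,\qquad E'=-s'\varphi(s'). \tag{3.1}$$

Let $u_n(t)$ be the coefficients of $u$ in the orthonormal sine basis, and put

$$\lambda_n=\frac{n\pi}\ell,\qquad m_0=m(0),\qquad\omega_n=\lambda_n\sqrt{m_0},\qquad E_n=(u_n')^2+\omega_n^2u_n^2 .$$

Since $u_n''+c\lambda_n^2u_n=0$, the set $S=\{n:E_n(t)\ne0\}$ of excited modes does not depend on $t$.

**Theorem 3.1.** *Assume (1.4) and (1.5). Suppose that $\varphi$ is locally Lipschitz, that $m$ and $\varphi$ are $C^2$ near zero, and that $\sigma:=\varphi'(0)>0$. For all data in $(H^2\cap H^1_0)\times H^1_0$, the solution is bounded in this space on $[0,\infty)$, and*

$$\lim_{t\to\infty}tE_n(t)=\frac{2m_0}{\sigma\lambda_n^2}\quad(n\in S),\qquad\lim_{t\to\infty}tE(t)=\frac{2m_0\ell^2}{\sigma\pi^2}\sum_{n\in S}\frac1{n^2}. \tag{3.2}$$

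*In particular, if every mode is excited, then $E(t)\sim m_0\ell^2/(3\sigma t)$, whatever the size of the data.*

Comparison with free vibrations is standard in bilinear stabilization [4, 5]. Those papers treat bounded control operators, whereas here the feedback acts on the principal part.

**Proof.** Constants may depend on the data, but not on time.

- **Uniform bound.** By (3.1), $s$ is bounded and $s'\varphi(s')$ is integrable on $(0,\infty)$. Summing over the modes gives

$$s''=2(K-cV),\qquad J'=-\frac{c's''}{4c^{3/2}}.$$

Choose $r>0$ such that $\varphi'\ge\sigma/2$ on $[-r,r]$. Where $|s'|<r$, we have

$$-c's''\le C|s'||s''|-\tfrac\sigma2(s'')^2\le C(s')^2\le Cs'\varphi(s').$$

Where $|s'|\ge r$, monotonicity gives $J'\le C|s'|J\le Cs'\varphi(s')J$. So $J'\le Cs'\varphi(s')(1+J)$ almost everywhere, and $J$ is bounded. It follows in turn that $V$, $s'$, $c$ and $K$ are bounded. Consequently

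$$|\varphi(s')|\le C|s'|,\qquad(s')^2\le-CE',\qquad c-m_0=m'(0)s+\sigma s'+O\big(s^2+(s')^2\big). \tag{3.3}$$

- **Comparison with free vibrations.** Fix a time $\tau$ and let $\bar c$ be either $m(s(\tau))$ or $m_0$. Let $z$ solve $z_{tt}=\bar cz_{xx}$ with the same state as $u$ at time $\tau$, and put $s_z=\|z_x\|^2$. On $G=[\tau,\tau+\ell/\sqrt{\bar c}\,]$, the energy norm of $u-z$ is at most $C\|c-\bar c\|_{L^1(G)}$. Since $s-s_z=\int(u+z)_x(u-z)_x$, identity (2.4) gives

$$|s-s_z|\le C\sqrt{E(\tau)}\,\|c-\bar c\|_{L^1(G)},\qquad|s'-s_z'|\le C\|c-\bar c\|_{L^1(G)}\qquad\text{on }G. \tag{3.4}$$

Let $\bar E_n=(z_n')^2+\bar c\lambda_n^2z_n^2$, which is constant and comparable to $E_n(\tau)$. Then

$$s_z=\sum_n\frac{\bar E_n}{2\bar c}\,(1+\cos2\psi_n),\qquad\psi_n'=\lambda_n\sqrt{\bar c}. \tag{3.5}$$

The interval $G$ is a period of this Fourier series. Hence $\int_G(s_z')^2$ is comparable to $\sum n^2E_n(\tau)^2$.

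Take $\bar c=m(s(\tau))$, and put $T_0=\ell/\sqrt{c_0}$ and $D(\tau)^2=\int_\tau^{\tau+T_0}(s')^2$. Then $\|c-\bar c\|_{L^1(G)}\le CD(\tau)$. By (3.4), $\sum n^2E_n(\tau)^2\le CD(\tau)^2$. The Cauchy–Schwarz inequality now gives

$$\sum_{n\ge n_0}E_n(\tau)\le Cn_0^{-1/2}D(\tau)\qquad(n_0\ge1). \tag{3.6}$$

With $n_0=1$ and (3.3), this yields $E(\tau)^2\le C(E(\tau)-E(\tau+T_0))$. For a nonzero solution, $1/E$ therefore increases by at least $1/C$ on each interval of length $T_0$. Thus

$$E(t)+\int_t^\infty(s')^2\le\frac C{1+t}. \tag{3.7}$$

- **Energy of one mode.** Fix $n\in S$; in this step the constants may depend on $n$. Write $\omega_nu_n=\sqrt{E_n}\cos\vartheta$ and $u_n'=-\sqrt{E_n}\sin\vartheta$. With $q=(c-m_0)/m_0$,

$$(\log E_n)'=\omega_nq\sin2\vartheta,\qquad\vartheta'=\omega_n(1+q\cos^2\vartheta). \tag{3.8}$$

Put $T_1=\ell/\sqrt{m_0}$, $t_j=jT_1$, $G_j=[t_j,t_{j+1}]$ and $D_j^2=E(t_j)^2+\int_{G_j}(s')^2$. By (3.3) and (3.7),

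$$\|q\|_{L^1(G_j)}\le CD_j,\qquad\sum_{i\ge j}D_i^2\le C/j.$$

Use the comparison with $\tau=t_j$ and $\bar c=m_0$. By (3.8), $\vartheta=\psi_n+O(D_j)$ on $G_j$. By (3.4), $s-s_z=O(j^{-1/2}D_j)$ there. Using (3.5), and integrating $s'-s_z'$ by parts, we obtain

$$\int_{G_j}s\sin2\psi_n=O(j^{-1/2}D_j),\qquad\int_{G_j}s'\sin2\psi_n=-\frac{\omega_nT_1}{2m_0}E_n(t_j)+O(j^{-1/2}D_j).$$

Hence (3.3) and (3.8) give

$$\log\frac{E_n(t_{j+1})}{E_n(t_j)}=-\beta_nT_1E_n(t_j)+O\big(D_j^2+j^{-1/2}D_j\big),\qquad\beta_n=\frac{\sigma\lambda_n^2}{2m_0}.$$

The errors are summable. Indeed $\sum_{j\le i<2j}i^{-1/2}D_i\le Cj^{-1/2}$, and we may sum over dyadic blocks.

Put $x_j=1/E_n(t_j)$. Since $E_n(t_j)^2=O(j^{-2})$, we have

$$x_{j+1}=(x_j+\beta_nT_1)e^{\epsilon_j},\qquad\sum|\epsilon_j|<\infty.$$

The products $\Pi_j=\exp\sum_{i<j}\epsilon_i$ have a positive limit, and

$$\frac{x_{j+1}}{\Pi_{j+1}}=\frac{x_j}{\Pi_j}+\frac{\beta_nT_1}{\Pi_j}.$$

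Therefore $x_j/t_j\to\beta_n$. On $G_j$ the function $\log E_n$ varies by $O(D_j)\to0$. This proves the first limit in (3.2).

- **Total energy.** Since $s\to0$, we have $E=(1+o(1))\sum E_n$. Fatou's lemma gives $\liminf tE(t)\ge\sum_{n\in S}\beta_n^{-1}$.

For the upper bound, fix $0<\epsilon<\frac12$. By (3.7) and averaging, for every large $t$ there is $\tau\in[(1-\epsilon)t,t]$ with $D(\tau)^2\le C/(\epsilon t^2)$. Since $E(t)\le E(\tau)$, the preceding step and (3.6) give

$$\limsup_{t\to\infty}tE(t)\le\frac1{1-\epsilon}\sum_{n\in S,\ n<n_0}\beta_n^{-1}+\frac C{\sqrt{\epsilon n_0}} .$$

Let $n_0\to\infty$ and then $\epsilon\to0$. This proves the second limit in (3.2). The last assertion follows from $\sum n^{-2}=\pi^2/6$. $\square$
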